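\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Short Proof of Unbiasedness under $f$-Separable Bregman Distortion Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorems of Kobayashi and Watanabe on when the estimation equation of an $f$-separable Bregman distortion measure needs no bias correction.
They treated the elliptical, Itakura--Saito and continuous Bregman distributions in three separate proofs.
We give one short proof for all three, which also yields the converses.
It rests on a single observation: the two halves of a Bregman ball of level $t$ in dimension $d$ have the same first moment, a constant multiple of $t^{(d+1)/2}$.
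No matrix decomposition, stochastic representation, polar coordinates or nonlinear substitution is needed.
The same argument shortens the proofs of the later theorems on inverse divergence.
\end{abstract}

\section{Introduction}
A few outliers can move a maximum likelihood estimate far from the true parameter.
The usual remedy in robust statistics is to give small weights to observations that fit the model poorly \cite{huber}.
Estimation by $\beta$-divergence \cite{basu} and by $\gamma$-divergence \cite{fe} works in this way.
However, a weighted score need not have mean zero.
Its mean must then be subtracted, and this bias correction term is an integral that seldom has a closed form.

Shkel and Verd\'u introduced $f$-separable distortion measures in rate-distortion theory \cite{sv}.
Combined with a Bregman divergence, they give an estimator that weights each observation according to its divergence from the parameter \cite{kwdp}.
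For such weights the correction sometimes vanishes.
This is classical for symmetric location models \cite{huber}.
Lenth and Green gave consistency conditions for deviance-based weights \cite{lg}, and Bianco et al.\ treated log-gamma regression \cite{bianco}.
Kobayashi and Watanabe then found explicit integral conditions for three whole classes of models: the elliptical, Itakura--Saito (IS) and continuous Bregman distributions \cite[Theorems 1, 2 and 4]{kw}.
They continued this study in \cite{kwit}, and obtained necessary and sufficient conditions for inverse divergence in \cite{kwinv}.

In this paper, we derive these three main theorems of \cite{kw}, with their converses and without additional hypotheses, from one moment identity.
The complete proof is Appendix~A.
We also apply the argument to the theorems of \cite{kwinv}.
Our contribution is the proof rather than the statements, and we do not take up the separate discussion of latent bias in \cite{kw}.

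\section{$f$-Separable Bregman Distortion Measures}
This section recalls the setting of \cite{kw}.
Let $\phi$ be differentiable and strictly convex on an open convex subset of $\R^d$.
Its Bregman divergence is
\[
d_\phi(\bm x,\bm\theta)=\phi(\bm x)-\phi(\bm\theta)-\langle\nabla\phi(\bm\theta),\bm x-\bm\theta\rangle .
\]
We call $\{\bm x:d_\phi(\bm x,\bm\theta)\le t\}$ the Bregman ball of level $t$.
Let $f$ be increasing on $\R_+=[0,\infty)$ and differentiable on $(0,\infty)$, so that $f'\ge0$.
Given data $\bm x_1,\dots,\bm x_n$, one minimizes $\sum_i f(d_\phi(\bm x_i,\bm\theta))$ over $\bm\theta$.
The associated estimation equation is
\[
\sum_{i=1}^n f'(d_\phi(\bm x_i,\bm\theta))(\bm x_i-\bm\theta)=\bm 0 .
\]
It is \emph{unbiased} under a density $p(\bm x|\bm\theta)$ if
\begin{equation}\label{eq:unbiased}
\E_{p(\bm x|\bm\theta)}\bigl[f'(d_\phi(\bm X,\bm\theta))(\bm X-\bm\theta)\bigr]=\bm 0 ,
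\end{equation}
where the expectation is required to converge absolutely.

From now on, $\bm\theta$ is an arbitrary fixed point of the domain, and the null set $\{\bm x=\bm\theta\}$ is discarded.
We write $x_j$ for the $j$th coordinate of $\bm x$, and $[u]_+=\max\{u,0\}$.
Each model below is built from a measurable function $g:\R_+\to\R_+$ for which the normalization constant $C$ is positive and finite.

\section{Relation to Existing Proofs}
A proof of \eqref{eq:unbiased} has two tasks: to show that the expectation exists, and to show that it is zero.

For elliptical distributions, the proof in \cite{kw} diagonalizes and factorizes the matrix of the quadratic form.
It then represents the random vector by a radius and a uniformly distributed direction (see \cite{chs}), separates the radial integral, and changes its variable.
The classical reflection argument \cite{huber} is quicker, but it settles only the second task.
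The first is ordinarily done by whitening and polar coordinates.
For the two scalar models, the proofs in \cite{kw} substitute $t=d_\phi(x,\theta)$ on each side of $\theta$, in an integral that contains $g$ and $f'$.
The proofs in \cite{kwinv} use this substitution as well.

We instead remove the weight $gf'$ before computing anything.
What remains is the first moment of half a Bregman ball.
For an ellipsoid, we multiply the variable by the scalar $\pm\sqrt t$.
The sign gives the cancellation and the modulus gives the integrability condition, so this one step replaces the whole chain above.
For an interval, the moment is the integral of a derivative.
This is the computation of \cite{kw} reduced to a constant weight, and since that computation was already brief, the saving in one dimension alone is small.
The gain lies in the multivariate case and in having one argument for all the models.

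To restore the weight, we use two basic facts of measure theory \cite[Sections 10 and 16]{bill}.
\begin{itemize}
\item[(i)] A Borel measure on $(0,\zeta)$ that is finite on the intervals $(0,t]$, $t<\zeta$, is determined by its values on them.
\item[(ii)] If $\nu$ is the image of a measure $\mu$ under a measurable map $D$, then $\int h(D)\,d\mu=\int h\,d\nu$ for all measurable $h\ge0$.
\end{itemize}

Computing radial integrals from the scaling of balls is a known device; see Baker \cite{baker}.
Lasserre \cite{lasserre} records the corresponding scaling for homogeneous integrands and their positive and negative parts.
We borrow this idea, but use no result of those papers.

\section{Conditions for Unbiased Estimation Equation}
The ``if'' parts of Theorems \ref{thm:mah}--\ref{thm:breg} contain Theorems 1, 2 and 4 of \cite{kw}, respectively.

\subsection{Mahalanobis distance}
For a positive definite matrix $\bm A$, the choice $\phi(\bm x)=\bm x^{\rm T}\bm A\bm x$ gives
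\[
d_{\rm Mah}(\bm x,\bm\theta)=(\bm x-\bm\theta)^{\rm T}\bm A(\bm x-\bm\theta).
\]

\begin{definition}[Elliptical distribution \cite{chs}]
This is the distribution on $\R^d$ with density
\begin{equation}\label{eq:ell}
p(\bm x|\bm\theta)=\frac1C\,g(d_{\rm Mah}(\bm x,\bm\theta)).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:mah}
For the Mahalanobis distance and the model \eqref{eq:ell}, equation \eqref{eq:unbiased} holds if and only if
\[
\int_0^\infty g(t)f'(t)\,t^{\frac{d-1}{2}}\,dt<\infty .
\]
\end{theorem}

\subsection{IS distance}
On $(0,\infty)$, the choice $\phi(x)=-\log x$ gives
\[
d_{\rm IS}(x,\theta)=\frac x\theta-\log\frac x\theta-1 .
\]

\begin{definition}[IS distribution \cite{kw}]
This is the distribution on $(0,\infty)$ with density
\begin{equation}\label{eq:is}
p(x|\theta)=\frac1{Cx}\,g(d_{\rm IS}(x,\theta)).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:is}
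For the IS distance and the model \eqref{eq:is}, equation \eqref{eq:unbiased} holds if and only if
\[
\int_0^\infty g(t)f'(t)\,dt<\infty .
\]
\end{theorem}

\subsubsection{Example: Gamma distribution}
Taking $g(t)=e^{-kt}$ gives the gamma distribution with shape $k>0$ and mean $\theta$, for which $C=(e/k)^k\Gamma(k)$.
With $f'(t)=e^{-\alpha t}$, the estimation equation is unbiased exactly when $\alpha>-k$.
In that range, formula \eqref{eq:parts} of the proof, with $c=\theta/C$, also gives
\[
\E\bigl[e^{-\alpha d_{\rm IS}(X,\theta)}|X-\theta|\bigr]
=\frac{2\theta k^ke^{-k}}{(k+\alpha)\Gamma(k)} .
\]
For $k=1$ and $\alpha=0$, this is the familiar mean absolute deviation $2\theta/e$ of the exponential distribution.

\subsection{One-dimensional Bregman divergence}
Now let the domain of $\phi$ be any interval $(a,b)$, bounded or not.

\begin{definition}[Continuous Bregman distribution \cite{kw}]
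This is the distribution on $(a,b)$ with density
\begin{equation}\label{eq:breg}
p(x|\theta)=\frac1C\,\frac{\phi'(x)-\phi'(\theta)}{x-\theta}\,g(d_\phi(x,\theta)),
\end{equation}
where $C$ may depend on $\theta$.
\end{definition}

\begin{assumption}\label{ass:ends}
The divergence $d_\phi(x,\theta)$ has the same limit $\zeta\in(0,\infty]$ as $x\to a$ and as $x\to b$.
\end{assumption}

\begin{theorem}\label{thm:breg}
Under Assumption \ref{ass:ends}, for the divergence $d_\phi$ and the model \eqref{eq:breg}, equation \eqref{eq:unbiased} holds if and only if
\[
\int_0^\zeta g(t)f'(t)\,dt<\infty .
\]
\end{theorem}

The hypothesis in \cite{kw} is finiteness of the integral over $(0,\infty)$, which implies this condition because $gf'\ge0$.
The form with upper limit $\zeta$ is due to \cite{kwit}, a paper we know through its summary in \cite[Table I]{kwinv}.

\subsection{Discussion: inverse divergence}
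The argument does not require the moments of the two half-balls to be powers of $t$.
It is enough that they agree.
As an illustration, let $\lambda_1,\dots,\lambda_d>0$ and $\phi(\bm x)=\sum_j\lambda_j/x_j$, so that
\[
d_{\rm Inv}(\bm x,\bm\theta)=\sum_{j=1}^d\frac{\lambda_j(x_j-\theta_j)^2}{\theta_j^2x_j}.
\]

\begin{definition}[Inverse Gaussian type distribution \cite{slb,kwinv}]
This is the distribution on $(0,\infty)^d$ with density
\begin{equation}\label{eq:igt}
p(\bm x|\bm\theta)=\frac1C\Bigl(\prod_{j=1}^d x_j^{-3/2}\Bigr)g(d_{\rm Inv}(\bm x,\bm\theta)).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:inv}
For the inverse divergence and the model \eqref{eq:igt}, equation \eqref{eq:unbiased} holds if and only if
\begin{align*}
&\int_0^\infty\frac{g(s)f'(s)}{\sqrt{s+1}}\,ds<\infty &&(d=1),\\
&\int_0^\infty\!\!\!\int_0^\infty\frac{g(s+t)f'(s+t)}{\sqrt{s+1}}\,t^{\frac{d-3}{2}}\,ds\,dt<\infty &&(d\ge2).
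\end{align*}
\end{theorem}

This combines Theorems 1 and 2 of \cite{kwinv}.
The proofs there solve a quadratic equation for the two inverse branches of the divergence and evaluate the Jacobian on each.
Appendix~B needs neither step.

\section{Conclusion}
We proved the unbiasedness theorems of \cite{kw} and their converses by a single argument.
The bias correction term vanishes because the two halves of every Bregman ball balance each other.
The factor that multiplies $gf'$ in the integral condition is, up to a constant, the derivative of their common moment with respect to the level.

\appendices
\section{Proof of Theorems \ref{thm:mah}--\ref{thm:breg}}
Write $D(\bm x)=d_\phi(\bm x,\bm\theta)$ and $p(\bm x|\bm\theta)=w(\bm x)g(D(\bm x))$, where $w$ is the factor in front of $g$ in the model.
In Theorems \ref{thm:mah} and \ref{thm:is}, put $\zeta=\infty$.
Fix a coordinate $j$, and for $\sigma=\pm1$ define
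\[
\mu_\sigma(d\bm x)=[\sigma(x_j-\theta_j)]_+\,w(\bm x)\,d\bm x .
\]
We claim that, with the same constant $c\in(0,\infty)$ for both signs,
\begin{equation}\label{eq:ball}
\mu_\sigma\{D\le t\}=c\,t^{\frac{d+1}{2}}\qquad(0<t<\zeta).
\end{equation}

For the model \eqref{eq:ell}, setting $\bm x=\bm\theta+\sigma\sqrt t\,\bm z$ gives \eqref{eq:ball} with $c=C^{-1}\int_{\bm z^{\rm T}\bm A\bm z\le1}[z_j]_+\,d\bm z$.
This is positive and finite, since the ellipsoid is a bounded neighborhood of $\bm 0$.

For the models \eqref{eq:is} and \eqref{eq:breg}, we have $(x-\theta)w(x)=cD'(x)$, with $c=\theta/C$ and $c=1/C$, respectively.
As $x$ moves away from $\theta$ in the direction $\sigma$, the strictly convex function $D$ rises from $0$ toward $\zeta$, passing $t$ at one point $u$.
Thus $\mu_\sigma\{D\le t\}=\int_\theta^{u}cD'(x)\,dx=ct$, the integral being oriented.

By \eqref{eq:ball} and (i), the image of $\mu_\sigma$ under $D$ has density $c\,\frac{d+1}{2}\,t^{(d-1)/2}$ on $(0,\zeta)$.
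Hence (ii), with $h=gf'$, gives
\begin{multline}\label{eq:parts}
\E\bigl[f'(D(\bm X))\,[\sigma(X_j-\theta_j)]_+\bigr]\\
=c\,\frac{d+1}{2}\int_0^\zeta g(t)f'(t)\,t^{\frac{d-1}{2}}\,dt .
\end{multline}
So the positive and negative parts of $f'(D(\bm X))(X_j-\theta_j)$ have the same expectation.
If the integral is finite, they cancel for every $j$, which is \eqref{eq:unbiased}.
If it is infinite, the expectation in \eqref{eq:unbiased} does not exist.
\qed

\section{Proof of Theorem \ref{thm:inv}}
First consider one coordinate and drop its index.
Put $y=\sqrt x-\theta/\sqrt x$, the classical variable for the inverse Gaussian distribution \cite{shuster}, and $r=\sqrt x+\theta/\sqrt x$.
Then
\begin{gather*}
D=\lambda y^2/\theta^2,\qquad r^2=y^2+4\theta,\\
(x-\theta)x^{-3/2}=2r',\qquad x^{-3/2}=(y'-r')/\theta .
\end{gather*}
Since $y$ increases from $-\infty$ to $\infty$, the ball $\{D\le t\}$ is an interval.
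At its two ends, $y=\pm\theta\sqrt{t/\lambda}$ and $r$ takes the same value.
Integrating the derivatives, we obtain, for either sign $\sigma$,
\begin{align*}
\int_{D\le t}[\sigma(x-\theta)]_+\,x^{-3/2}dx&=2\sqrt{\theta^2t/\lambda+4\theta}-4\sqrt\theta,\\
\int_{D\le t}x^{-3/2}dx&=2\sqrt{t/\lambda}.
\end{align*}
By (i), the images of these two measures under $D$ have densities proportional to $(t+4\lambda/\theta)^{-1/2}$ and $t^{-1/2}$.

Now define $\mu_\sigma$ for the model \eqref{eq:igt} as in Appendix~A.
Up to the factor $1/C$, it is the product of one measure of the first kind and $d-1$ of the second.
Because $D$ is a sum over coordinates, the image of $\mu_\sigma$ is the convolution of their images.
For $d\ge2$, the beta integral shows that the convolution of $d-1$ copies of $t^{-1/2}$ is proportional to $t^{(d-3)/2}$.
By (ii), the left-hand side of \eqref{eq:parts} therefore equals
\[
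c_j\int_0^\infty\!\!\!\int_0^\infty\frac{g(s+t)f'(s+t)}{\sqrt{s+4\lambda_j/\theta_j}}\,t^{\frac{d-3}{2}}\,ds\,dt ,
\]
where $c_j\in(0,\infty)$ does not depend on $\sigma$.
For $d=1$, it equals $c_1\int_0^\infty g(s)f'(s)(s+4\lambda_1/\theta_1)^{-1/2}ds$.
The ratio $(s+4\lambda_j/\theta_j)/(s+1)$ lies between two positive constants, so these integrals are finite exactly when those in the theorem are.
The positive and negative parts again have equal expectations, and we conclude as in Appendix~A.
\qed

\end{document}
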